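# Hiding the Network Latency of ADMM: Round Complexity with Randomly Partitioned Data, Tight up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Running $T$ iterations of consensus ADMM on a network of diameter $\Delta$ normally takes about $\Delta T$ communication rounds. We show that this product can be avoided when the data are partitioned at random. With $s$ samples per node, the whole trajectory can be reproduced to high accuracy in $\tilde O(\Delta+\Gamma T/\sqrt s)$ rounds. Here $\Gamma\le\sqrt\Delta$ measures how fast balls in the network grow, and $\Gamma\le2$ on a square grid. The samples may be arbitrary maximal monotone operators, so non-smooth losses, hard constraints and convex–concave games are all covered. No sample is moved or copied, and the notation hides only polylogarithmic factors. Together with our lower bounds, this determines the round complexity of smooth strongly convex minimization and of Lipschitz convex minimization up to such factors. The bounds match on paths, square grids and all vertex-transitive graphs, among other networks.

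## 1 Introduction

In distributed learning the training set is stored on many machines, and much of the running time is spent waiting for messages. The standard complexity bounds multiply a network factor by an optimization factor. For smooth strongly convex losses with condition number $\kappa$, the bound is $\Delta\sqrt\kappa\log(1/\varepsilon)$ [1]. Similar products appear for non-smooth losses [2] and for saddle point problems [3]. The corresponding lower bounds place complementary parts of the objective at distant nodes.

**Randomly partitioned data.** Training data are often shuffled before they are distributed. Arjevani and Shamir [4] point out that their lower bounds do not cover this case. Lee, Lin, Ma and Yang [5] obtain $\tilde O(1+\sqrt{\kappa/s})$ rounds with a server. Their method needs smooth losses and a second, resampled data set, whose points are used once each. Arjevani and Shamir stress this reliance on limited reuse. They also leave open what similarity between machines can achieve for non-smooth losses. We study the round complexity of a single fixed random partition on a network, both with and without smoothness.

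**Operator splitting.** Consensus ADMM, or equivalently Douglas–Rachford splitting [6, 7], handles all these problem classes with one iteration. We show how to execute that iteration with fewer rounds. Any guarantee for its consensus iterates that tolerates a small perturbation then transfers to the network.

### 1.1 Problem formulation

A network has $n\ge2$ nodes, each storing $s$ samples. Put $N=ns$. Sample $i$ is an operator $A_i$ on $\mathbb R^d$, and the problem is to find $x^*$ with

$$0\in\frac1N\sum_{i=1}^N A_i(x^*).\tag{1}$$

Minimization of $F=\frac1N\sum_i f_i$ corresponds to $A_i=\partial f_i$. A smooth min-max problem corresponds to $A_i=(\nabla_u f_i,-\nabla_v f_i)$.

For a stepsize $\gamma>0$, let $C_i=2(I+\gamma A_i)^{-1}-I$. Consensus ADMM keeps one state per sample and iterates

$$x_t=\frac1N\sum_{i=1}^N z_{i,t},\qquad z_{i,t+1}=\tfrac12z_{i,t}+\tfrac12C_i(2x_t-z_{i,t}).\tag{2}$$

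The second update is local. The first involves the entire network at every step.

### 1.2 Summary of Contributions

| Task | Iteration (2) on a spanning tree | Upper bound (Section 4) | Lower bound (Section 3) |
|---|---|---|---|
| Reproduce $T$ iterates | $\Delta T$ | $\Delta+\Gamma T/\sqrt s$ | $\Delta+\Gamma' T/\sqrt s$ |
| Smooth strongly convex | $\Delta\sqrt\kappa$ | $\Delta+\Gamma\sqrt{\kappa/s}$ | $\Delta+\Gamma'\sqrt{\kappa/s}$ |
| Lipschitz convex, $\varepsilon<1/(2\sqrt N)$ | $\Delta/\varepsilon$ | $\Delta+\Gamma/(\varepsilon\sqrt s)$ | $\Delta+\Gamma'/(\varepsilon\sqrt s)$ |
| Lipschitz strongly monotone | $\Delta\kappa$ | $\Delta+\Gamma\kappa/\sqrt s$ | no matching bound claimed |

*Table 1: Communication rounds, up to polylogarithmic factors. The growth parameters $\Gamma'\le\Gamma$ are defined in (3).*

Our contributions are as follows.

- We prove a simulation theorem for (2) that needs only maximal monotonicity. Total traffic and local work stay within polylogarithmic factors of the original iteration.
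- We give a multilevel algorithm in which the costs of the levels add. Nesting high-accuracy solvers loses a logarithmic factor at every level, and these losses multiply. We avoid this by running the corrections at all levels as one pipeline.
- We prove matching lower bounds for zero-respecting algorithms on a broad class of networks. For example, smooth strongly convex minimization on a square grid takes $\tilde\Theta(\sqrt n+\sqrt{\kappa/s})$ rounds.

Appendix C compares these results with earlier work and credits the techniques we use.

## 2 Notation and Assumptions

The norm $\|\cdot\|$ is Euclidean. For a sequence $x=(x_0,\dots,x_{w-1})$, write

$$|x|^2=\frac1w\sum_t\|x_t\|^2,\qquad \|x\|_\infty=\max_t\|x_t\|.$$

For vectors indexed by a set $S$, write $\|z\|_S^2=\frac1{|S|}\sum_{i\in S}\|z_i\|^2$. For a real random variable $\xi$, write $\operatorname{rms}\xi=(\mathbb E\xi^2)^{1/2}$. A tilde hides fixed powers of logarithms of the problem parameters, including $d$.

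**Assumption 1.** Every $A_i$ is maximal monotone. Consequently, $C_i$ is defined everywhere and is 1-Lipschitz [7].

**Assumption 2.** The samples and their initial states are fixed arbitrarily. They are then assigned to the $N$ storage slots by a uniformly random bijection.

We apply the general result to three classes, where $\kappa=L/\mu$.

- **(S)** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Put $Q=\sqrt\kappa$.
- **(M)** Each $A_i$ is $L$-Lipschitz and $\mu$-strongly monotone. Put $Q=\kappa$.
- **(L)** Each $f_i$ is convex and $G$-Lipschitz, and $F$ has a minimizer with $\|x^*\|\le R$. Put $Q=1/\varepsilon$.

An $\varepsilon$-solution satisfies $\|\hat x-x^*\|\le\varepsilon\|x^*\|$ in (S) and (M). In (L), it satisfies $F(\hat x)-F(x^*)\le\varepsilon GR$.

**Communication network.** The graph is fixed, connected and undirected. All nodes know it and share a random seed. In one round, neighbors exchange messages, which may contain several vectors. Every node must obtain the answer.

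Let $B(v,r)$ be the closed ball of radius $r$ around $v$. For integers $1\le r\le\Delta$, let $V_-(r)$ and $V_+(r)$ be the minimum and maximum of $|B(v,r-1)|$ over $v$. Define

$$\Gamma=\max_r\frac r{\sqrt{V_-(r)}},\qquad \Gamma'=\max_{r:\,V_+(r)\le n/2}\frac r{\sqrt{V_+(r)}}.\tag{3}$$

Then $1\le\Gamma'\le\Gamma\le\sqrt\Delta$ and $\Delta\le\Gamma\sqrt n$. Taking $r=\lfloor\rho\rfloor+1$ gives

$$|B(v,\rho)|\ge\rho^2/\Gamma^2\qquad(0\le\rho<\Delta).\tag{4}$$

We call a family of networks *balanced* if $\Gamma/\Gamma'$ is polylogarithmic in $n$. The following families are balanced.

- Paths, where both parameters are $\Theta(\sqrt n)$.
- Networks with polylogarithmic $\Gamma$, such as stars, expanders and square grids.
- Vertex-transitive graphs. Balls of radius $\lceil r/2\rceil-1$ around the ends of a diameter are disjoint, so $\Gamma\le2\Gamma'$.

**Local oracles.** For each sample it stores, a node can evaluate $(I+\gamma A_i)^{-1}$ for any $\gamma>0$. It can also evaluate the least-norm element of $A_i(x)$. Arithmetic is exact, and local computation costs no rounds.

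## 3 Lower bounds

We first specify the algorithms to which the lower bounds apply.

**Assumption 3.** Each node has a set of known coordinates, initially empty. Its queries, transmitted vectors and output are supported on this set. The set grows by the supports of the oracle answers and vectors that the node receives.

This zero-respecting class contains the usual methods whose iterates stay in the span of previous oracle answers. It allows randomization and any amount of local work.

**Theorem 1.** *Fix any network with $N\ge16$. Consider class (S) with $\kappa\ge2$ and $\varepsilon\le1/3$, or class (L) with $\varepsilon<1/(2\sqrt N)$. Under Assumptions 2 and 3, an algorithm that succeeds on every instance with probability greater than $1/4$ needs*

$$\Omega\left(\Delta+\frac{\Gamma'Q}{\sqrt s\,\log^2N}\right)$$

*communication rounds. The hard instances have dimension at most $NQ$.*

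The proof is in Appendix A.

## 4 Optimal Algorithms

### 4.1 Correcting a trajectory with a subsample

We treat a sample as a system that responds to a sequence of consensus values. Given its initial state $z_i$ and any sequence $x$, define the sequence $Z_i[x]$ by

$$Z_{i,0}[x]=z_i,\qquad Z_{i,t+1}[x]=\tfrac12Z_{i,t}[x]+\tfrac12C_i(2x_t-Z_{i,t}[x]).\tag{5}$$

Let $Z_S[x]$ be the average response over $S$, and put $\Psi_S[x]=x-Z_S[x]$.

A *task* $(S,z,b)$ asks for the solution of $\Psi_S[x]=b$. The response at time $t$ depends only on earlier entries of $x$, so the solution exists and is unique. Iteration (2) is the task with $S=[N]$ and $b=0$.

Given a guess $y$ and a subset $S'\subset S$, we define a corrected sequence $x'$ by

$$\Psi_{S'}[x']=b+Z_S[y]-Z_{S'}[y].\tag{6}$$

This is a task on $S'$. The other samples only evaluate their responses to $y$, so they can be far away. For a task of length $w$, a random subset of size $16w^2$ halves the error (Lemma 3).

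We apply (6) repeatedly and recursively. Each output is then rounded to a random grid. With high probability, the rounded output does not depend on the subsets used to compute it, which lets us reuse them.

### 4.2 A tree of subsamples

Let $\varepsilon,\delta\in(0,1)$, and let $\beta>0$ be a known bound on $\|x_t\|$ for $t<T$. Set

$$K=\frac{12NT^4d}{\delta},\quad P=\left\lceil2\log_2N\log_2K+\log_2\frac1\varepsilon\right\rceil,\quad q=4P,\quad \tau=4\Gamma\sqrt{\frac Ps}.$$

If $\tau>\Delta/2$, we run (2) directly on a shortest-path tree. Otherwise, let $J\ge1$ be the largest integer with $\tau q^{J-1}\le\Delta/2$. For $1\le k\le J$, define lengths, sample sizes and radii

$$w_k=q^{J-k},\qquad m_k=16w_k^2,\qquad \rho_k=\tau w_k,$$

and put $\rho_0=\Delta$. These choices give

$$Pm_k=s\rho_k^2/\Gamma^2\le N/4.\tag{7}$$

The algorithm has one *thread* for each vertex of a complete $P$-ary tree of depth $J$. The children of thread $\alpha$ are $\alpha1,\dots,\alpha P$. By (7), $J\le\log_2N$ and there are at most $2P^J\le N$ threads.

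Each thread has a set $X_\alpha$ of labels, with $X_\varnothing=[N]$ at the root. Each internal thread of depth $k$ also has a *pool* $Y_\alpha\subset X_\alpha$ of size $Pm_{k+1}$. The root pool is uniformly random. We generate the remaining sets level by level, with fresh randomness at each internal thread $\alpha$ of depth $k$.

1. Draw $P$ independent uniform $m_{k+1}$-subsets of an auxiliary set of size $|X_\alpha|$. Map their union into $Y_\alpha$ by a uniformly random injection. The images are $X_{\alpha1},\dots,X_{\alpha P}$.
2. If the children are internal, color the labels of $Y_\alpha$ independently and uniformly with $P$ colors. Order $X_{\alpha p}$ randomly, with the labels of color $p$ first. Its first $Pm_{k+2}$ labels form $Y_{\alpha p}$.

The algorithm aborts if two sibling pools intersect. Otherwise, Lemma 5 assigns labels to storage slots so that each pool lies in a ball of radius $\rho_{k+1}$ around a center $v_\alpha$. This only names the samples already stored in those slots.

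The children of $\alpha$ are hosted at $v_\alpha$, and the root is hosted at $v_\varnothing$. Thus the samples and children of a depth-$k$ thread lie within distance $\rho_k$ of its host. The thread communicates along a shortest-path tree of that ball.

### 4.3 The pipelined method

Put $\epsilon_k=\varepsilon\beta K^{-k}$ and $h_k=\epsilon_k/(2T^2\sqrt d)$. For each internal thread $\alpha$ of depth $k$ and each global step $t$, draw an independent uniform vector $\omega_{\alpha,t}\in[0,1)^d$. Define the coordinatewise rounding

$$[x]_{\alpha,t}=h_k\lfloor x/h_k+\omega_{\alpha,t}\rfloor.$$

> **Algorithm 1: thread $\alpha$ of depth $k$ on task $(X_\alpha,z,b)$**
>
> If $k=J$, the task has length one. Output $b_0$ plus the average of the states.
>
> Otherwise, cut the task into consecutive windows of length $w_{k+1}$. The last may be shorter. For each window in order, with $b$ restricted to that window:
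>
> 1. Set $y^0=0$.
> 2. For $p=1,\dots,P$, form $b^p=b+Z_{X_\alpha}[y^{p-1}]-Z_{X_{\alpha p}}[y^{p-1}]$. Let $y^p$ be the output of child $\alpha p$ on $(X_{\alpha p},z,b^p)$. Responses and children work on copies of the current states.
> 3. Output $\hat x_t=[y^P_t]_{\alpha,t}$ for every step $t$ of the window.
> 4. Advance the states through the window using (5) with input $\hat x$.
>
> Every entry of every sequence is computed and sent as soon as its inputs are available.

The last instruction creates the pipeline. Child $p+1$ starts working while child $p$ is still running.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and put $\Lambda=\log(2NTd/(\varepsilon\delta))$. On any network, the method uses*

$$O\left(\Lambda^4\Delta+\Lambda^6\frac{\Gamma T}{\sqrt s}\right)$$

*communication rounds. With probability at least $1-\delta$, every node obtains a sequence with $\max_{t<T}\|\hat x_t-x_t\|\le\varepsilon\beta$. Each edge carries $O(\Lambda^5T)$ vectors in total, and each sample's resolvent is evaluated $O(\Lambda^5T)$ times.*

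**Theorem 3.** *For classes (S), (M) and (L) under Assumption 2, all nodes can obtain an $\varepsilon$-solution with probability at least $1-\delta$ in*

$$\tilde O\left(\Delta+\Gamma Q/\sqrt s\right)$$

*communication rounds.*

Both proofs are in Appendix B. Rounding preserves zero coordinates, so the method of Theorem 3 satisfies Assumption 3. Theorems 1 and 3 therefore match up to polylogarithmic factors for (S) and (L) on balanced networks.

Iteration (2) solves (S) in $\tilde O(\sqrt\kappa)$ steps. Hence Theorem 1 also gives the simulation lower bound in Table 1.

## 5 Conclusions and Future work

A random partition allows a network to reproduce consensus ADMM while paying for its diameter only a polylogarithmic number of times. The remaining cost is $\tilde O(\Gamma/\sqrt s)$ rounds per iteration, regardless of the regularity of the losses.

Several questions remain. Our bounds differ by $\Gamma/\Gamma'$ on networks with very uneven growth. We have no matching lower bound for class (M), and Theorem 1 is restricted to zero-respecting algorithms. Finally, the powers of $\Lambda$ are large and would have to be reduced for a practical implementation.

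## Appendix A Lower bounds

### A.1 Notation

Choose $r$ attaining $\Gamma'$, and put $V=V_+(r)\le n/2$. Define

$$\ell=\lceil\log_2(4N^2)\rceil,\quad h=\min\left\{\left\lfloor\frac N{2sV}\right\rfloor,\left\lfloor\frac N\ell\right\rfloor\right\},\quad p=\frac hN,\quad U=\left\lfloor\frac N{h\ell}\right\rfloor.$$

Since $N\ge16$, we have $\ell\le N$. Hence $h,U\ge1$, and

$$p\ge\frac1{4\ell sV},\qquad pU\ge\frac1{2\ell}.\tag{8}$$

Form $U\ell$ disjoint groups of $h$ samples, indexed by $[U]\times\mathbb Z_\ell$.

The variables form $U$ chains $x_{u,1},\dots,x_{u,M}$, with constants $x_{u,0}=1$. Link $(u,k)$ is the difference $x_{u,k}-x_{u,k-1}$. It is held by group $(u,k\bmod\ell)$. Let $W_i(x)$ be the vector of links held by sample $i$, which is empty for ungrouped samples. These links share no coordinates, so $W_i$ is $\sqrt2$-Lipschitz.

We use the instances

$$\text{(S)}\quad f_i(x)=\frac\mu2\|x\|^2+\frac L8\|W_i(x)\|^2,\qquad\quad\text{(L)}\quad f_i(x)=\|W_i(x)\|.$$

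The first is $L$-smooth because $\mu+L/2\le L$. The second can be rescaled to any $G$ and $R$.

### A.2 Proof of Theorem 1

**Lemma 1.** *With probability at least $3/4$, the following holds for every integer $j\ge1$. In fewer than $jr$ rounds, no node learns a coordinate $(u,k)$ with $k\ge j\ell$.*

*Proof.* Fix a ball of radius $r-1$ and a chain. A union bound over one representative from each group shows that the ball meets all $\ell$ groups of that chain with probability at most

$$h^\ell(sV/N)^\ell\le2^{-\ell}.$$

Since $nU2^{-\ell}\le1/4$, with probability at least $3/4$ every such ball misses a group of every chain. Assume this event.

An oracle call on sample $i$ reveals a new coordinate only through a link held by $i$ whose other end is known or constant. Indeed, setting both variable ends of a held link to zero cannot increase $f_i$. Neither can setting to zero a coordinate outside all held links. Uniqueness of the proximal minimizer proves the claim for resolvents. It also holds for the least-norm subgradient, which is the limit of $(x-\operatorname{prox}_{\gamma f_i}x)/\gamma$ as $\gamma\downarrow0$.

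Suppose node $v$ knows a coordinate of index at least $k+\ell$ in some chain. Trace this knowledge backward. It passed in order through holders of links $k+1,\dots,k+\ell$. One of these holders lies outside $B(v,r-1)$. Thus some node knew an index at least $k$ at least $r$ rounds earlier. Induction from index zero proves the lemma. ∎

Set $j=\lfloor Q\sqrt p/(6\ell^{3/2})\rfloor$ and $M=2j\ell$. Suppose $j\ge1$ and the algorithm uses fewer than $jr$ rounds. On the event of Lemma 1, its output vanishes on the second half of every chain.

*Class (S).* Clipping coordinates to $[0,1]$ cannot increase $F$, so $x^*$ has coordinates in $[0,1]$. Summing the optimality conditions along a chain gives

$$\frac{Lp}4(x^*_{u,k-1}-x^*_{u,k})=\mu\sum_{l\ge k}x^*_{u,l}\le\mu M.$$

Therefore $x^*_{u,k}\ge1-4M^2/(\kappa p)\ge1/2$. The squared error is at least $UM/8\ge\|x^*\|^2/8$, so the algorithm fails.

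*Class (L).* The all-ones vector has value zero. We can therefore take $G=\sqrt2$ and $R=\sqrt{UM}$. At the output, the links of each chain sum to $-1$, so their Euclidean norm is at least $M^{-1/2}$. By (8),

$$\frac{F(\hat x)}{GR}\ge\frac{pU/\sqrt M}{\sqrt{2UM}}\ge\frac{\sqrt p}{2\sqrt\ell\,M}>\varepsilon.$$

In both classes, the number of rounds must be at least

$$jr\ge a-\Delta,\qquad\text{where }a=\frac{\Gamma'Q}{12\ell^2\sqrt s}.$$

This conclusion also holds trivially when $j=0$.

It remains to show that $\Delta/2$ rounds are necessary. With fewer rounds, one end of a diameter is reached by at most $N/2$ samples. Work in $\mathbb R^N$.

- For (S), take $f_i=\frac\mu2\|x-e_i\|^2$. That node has relative error at least $1/\sqrt2$.
- For (L), take $f_i=|x_i-1|$, with $G=1$ and $R=\sqrt N$. That node has error at least $1/2>\varepsilon GR$.

Finally, $\max\{a-\Delta,\Delta/2\}\ge(a+\Delta)/5$. ∎

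## Appendix B Proofs of convergence theorems

### B.1 Stability and correction

**Lemma 2.** *Let $x,x'$ have length $w$, with responses computed from the same initial states. Put $d_{i,t}=Z_{i,t}[x]-Z_{i,t}[x']$ and $r=\Psi_S[x]-\Psi_S[x']$. Then, for $t<w$,*

$$\|d_{i,t}\|\le\sum_{u<t}\|x_u-x'_u\|\le w|x-x'|,\tag{9}$$

$$\|d_t\|_S\le w|r|,\qquad \|x-x'\|_\infty\le w|r|.\tag{10}$$

*Proof.* Since $C_i$ is 1-Lipschitz,

$$\|d_{i,t+1}\|\le\tfrac12\|d_{i,t}\|+\tfrac12\|2(x_t-x'_t)-d_{i,t}\|.$$

The triangle inequality and Cauchy–Schwarz give (9).

Let $\bar d_t$ be the average over $S$, so that $x_t-x'_t=\bar d_t+r_t$. The reflection $(d_i)\mapsto(2\bar d-d_i)$ preserves $\|\cdot\|_S$. Hence

$$\|d_{t+1}\|_S\le\|d_t\|_S+\|r_t\|.$$

Both $\|d_t\|_S$ and $\|x_t-x'_t\|$ are therefore at most $\sum_{u\le t}\|r_u\|\le w|r|$. ∎

For a task on $S$ with solution $x^\circ$, define

$$g_i(x)=Z_i[x]-Z_i[x^\circ],\qquad E(x)^2=\frac1{|S|}\sum_{i\in S}|g_i(x)|^2.$$

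**Lemma 3.** *Fix a task of length $w$ and a guess $y$. Let $S'$ be a uniform $m$-subset of $S$, where $16w^2\le m<|S|$. The solution $x'$ of (6) satisfies*

$$\operatorname{rms}E(x')\le\tfrac12E(y),\qquad \operatorname{rms}\|x'-x^\circ\|_\infty\le\tfrac14E(y).$$

*Proof.* Put $e=E(y)$. We have

$$\xi:=\Psi_{S'}[x']-\Psi_{S'}[x^\circ]=\frac1{|S|}\sum_{i\in S}g_i(y)-\frac1m\sum_{i\in S'}g_i(y).$$

The variance bound for sampling without replacement gives $\operatorname{rms}|\xi|\le e/\sqrt m$. Applying (10) on $S'$ proves the second claim.

Choose $i$ uniformly in $S'$ and $j$ uniformly in $S\setminus S'$. Define

$$a=\operatorname{rms}|g_i(x')|,\qquad a'=\operatorname{rms}|g_j(x')|.$$

Inequality (10) also gives $a\le e/4$.

Let $S''$ be obtained from $S'$ by replacing $i$ with $j$, and let $x''$ solve (6) for $S''$. Then

$$\Psi_{S''}[x']-\Psi_{S''}[x'']=\frac1m\big(g_i(x')-g_j(x')-g_i(y)+g_j(y)\big).$$

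Both $i$ and $j$ are marginally uniform on $S$. By (10),

$$\operatorname{rms}|x'-x''|\le\frac wm(a+a'+2e).$$

The pair $(S'',j)$ has the same distribution as $(S',i)$, so $\operatorname{rms}|g_j(x'')|=a$. Now (9) yields

$$a'\le a+\frac{w^2}m(a+a'+2e).$$

Using $a\le e/4$ and $w^2/m\le1/16$, we obtain $a'\le5e/12$. Finally, $\mathbb E[E(x')^2]$ is a convex combination of $a^2$ and $a'^2$. ∎

### B.2 Sampling and placement

Let $\mathcal F_k$ be generated by all rounding vectors and all sets $X_\alpha$ of depth at most $k$.

**Lemma 4.** *Fix an internal thread $\alpha$ of depth $k$. Given $\mathcal F_k$, its children's sets are independent uniform $m_{k+1}$-subsets of $X_\alpha$. The probability of aborting is at most $\delta/2$.*

*Proof.* The coloring and ordering that produce $Y_\alpha$ are fresh and symmetric in the labels of $X_\alpha$. Thus $Y_\alpha$ is uniform given $\mathcal F_k$. At the root this holds by definition.

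A uniform injection into a uniform subset of $X_\alpha$ is a uniform injection into $X_\alpha$. It extends to a uniform bijection from the auxiliary set, independent of the auxiliary subsets. This proves the first claim. We do not need independence between children of different parents.

Sibling pools are disjoint if every $Y_{\alpha p}$ uses only color $p$. The number of labels of that color in $X_{\alpha p}$ is binomial with mean $m_{k+1}/P\ge256P$. The pool needs one sixteenth of this mean. By Chernoff's bound, a shortage has probability at most $e^{-32P}$. A union bound gives $Ne^{-32P}\le\delta/2$. ∎

**Lemma 5.** *If sibling pools are disjoint, there are centers $v_\alpha$ and a bijection from labels to slots with the following properties. For every internal thread of depth $k$, the ball $\mathcal B_\alpha=B(v_\alpha,\rho_{k+1})$ stores $Y_\alpha$ and contains the balls of its internal children. Sibling balls of radius at least one are disjoint.*

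*Proof.* We place pools recursively, starting with any root center.

If $\rho_{k+1}<1$, then $|Y_\alpha|<s$ by (7). We put the pool on one node and use that node as the center for all descendants.

Suppose $\rho_{k+1}\ge1$ and the slots of $\mathcal B_\alpha$ are free. By (4) and (7), there are at least $|Y_\alpha|$ of them. We first place the children's pools, if any. We then put the remaining labels of $Y_\alpha$ in other slots of the ball. There are two cases for the children.

*Case $\rho_{k+2}\ge1$.* Place their centers along a shortest path starting at $v_\alpha$, with spacing $\lfloor2\rho_{k+2}\rfloor+1\le3\rho_{k+2}$. Their balls are disjoint and lie within distance $3P\rho_{k+2}\le\rho_{k+1}$ of $v_\alpha$. A long enough path exists because every node has eccentricity at least $\Delta/2\ge\rho_{k+1}$.

*Case $\rho_{k+2}<1$.* Each child pool has size $y=|Y_\alpha|/q^2<s$. A node can hold $\lfloor s/y\rfloor\ge s/(2y)$ such pools. The ball has at least $|Y_\alpha|/s$ nodes, so it can hold at least $q^2/2\ge P$ pools.

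Finally, assign the labels outside the root pool to the remaining slots. ∎

Choose the bijection arbitrarily when the algorithm aborts. It always depends only on the graph and the shared seed. By Assumption 2, the resulting map from labels to samples is uniform and independent of that seed. We condition on this map and identify labels with samples. Lemma 4 is unaffected.

### B.3 Proof of Theorem 2

If $\tau>\Delta/2$, direct execution takes $O(\Delta T)=O(\tau T)$ rounds and proves the theorem. Assume from now on that $\tau\le\Delta/2$.

**An ideal execution.** For each window of an internal thread, let $x^\circ$ be the exact solution from the states at the start of that window. Define the *ideal execution* by replacing line 3 with

$$\hat x_t=[x_t^\circ]_{\alpha,t}$$

in every internal thread. Children are still called, but their outputs do not affect their parent's outputs or states. We define this execution whether or not the real algorithm aborts.

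All tasks and outputs of depth $k$ are then $\mathcal F_k$-measurable. Within a window of $\alpha$, the sequence $y^p$ is determined by $\mathcal F_k$ and $X_{\alpha1},\dots,X_{\alpha p}$.

**Lemma 6.** *In the ideal execution, consider an internal task of depth $k$. Its output and its window solutions $x^\circ$ are within $\epsilon_k$ of the exact task solution at every step.*

*Proof.* Rounding changes each entry by at most $\eta=h_k\sqrt d$. The states at the start of a window are the responses to the preceding outputs. Within that window, therefore,

$$\Psi_S[\hat x]_t-b_t=(\hat x_t-x_t^\circ)-(Z_{S,t}[\hat x]-Z_{S,t}[x^\circ]).$$

By (9), this has norm at most $T\eta$. Applying (10) to the whole task bounds the output error by $T^2\eta$. The window solutions have error at most $(T^2+1)\eta\le\epsilon_k$. ∎

**Lemma 7.** *With probability at least $1-\delta/2$, the ideal execution satisfies $[y^P_t]_{\alpha,t}=[x_t^\circ]_{\alpha,t}$ for every internal thread and every step.*

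*Proof.* We first show by induction on $k$ that every window of a depth-$k$ thread satisfies

$$\operatorname{rms}\|x^\circ\|_\infty\le\beta_k:=2\beta(4T)^k.$$

At the root this follows from Lemma 6.

Fix a window at depth $k$. Let $x^p$ be the exact solution of child $p$'s task, and put $e_p=\operatorname{rms}E(y^p)$. By (9), $e_0\le T\beta_k$. Lemma 6 gives $\|y^p-x^p\|_\infty\le\epsilon_{k+1}$. This also holds for leaves, whose outputs are exact.

Condition on $\mathcal F_k$ and the sets of the first $p-1$ children. The window and $y^{p-1}$ are then fixed, while $X_{\alpha p}$ is uniform by Lemma 4. Lemma 3 and (9) give

$$e_p\le\tfrac12e_{p-1}+T\epsilon_{k+1},\qquad \operatorname{rms}\|x^p-x^\circ\|_\infty\le\tfrac14e_{p-1}.$$

Thus $e_p\le2^{-p}T\beta_k+2T\epsilon_{k+1}$, and

$$\operatorname{rms}\|x^p-x^\circ\|_\infty+\epsilon_{k+1}\le2^{-p}T\beta_k+2T\epsilon_{k+1}.\tag{11}$$

The window solutions of an internal child lie within $\epsilon_{k+1}$ of $x^p$. Their root-mean-square supremum norm is therefore at most

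$$\beta_k+\tfrac12T\beta_k+2T\epsilon_{k+1}\le\beta_{k+1}.$$

This completes the induction.

For $p=P$, inequality (11) bounds $\operatorname{rms}\|y^P-x^\circ\|_\infty$. For $k<J$, the choice of $P$ gives

$$2^{-P}\frac{\beta_k}{\epsilon_k}\le2^{-P}\frac{K^{2k+1}}\varepsilon\le\frac1K.$$

Consequently, $\mathbb E\|y^P_t-x_t^\circ\|\le3T\epsilon_k/K$.

In the ideal execution, the pair $(y^P_t,x_t^\circ)$ does not depend on $\omega_{\alpha,t}$. Two fixed scalars $a,a'$ are rounded differently with probability at most $|a-a'|/h_k$. The probability of a mismatch at this thread and step is therefore at most

$$\frac{\sqrt d}{h_k}\cdot\frac{3T\epsilon_k}K=\frac{6T^3d}K.$$

Each thread processes each global step once. A union bound over at most $NT$ pairs gives $\delta/2$. ∎

**Accuracy.** Suppose there is no abort and the event of Lemma 7 holds. We claim that a real thread given one of its ideal tasks returns its ideal output.

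This is immediate for leaves. For an internal thread, proceed through its windows and children in order. By induction on height, each child receives its ideal task and returns its ideal output. Lemma 7 then makes the thread's rounded output ideal, and hence also its next states.

Lemma 6 at the root now gives error at most $\varepsilon\beta$, with probability at least $1-\delta$.

**Communication rounds.** For a task, let $a_u$ be any time by which its initial states are in place and $b_u$ has reached its host. Say that depth $k$ has delay $(c_k,\lambda_k)$ if output $t$ is always available at the host by time

$$\max_{u\le t}\{a_u+c_k(t-u)\}+\lambda_k.$$

Leaves have delay $(0,2\rho_J)$.

Consider a window of an internal thread of depth $k$. Let $t_1$ be its first step, and suppose its states are in place at time $\sigma$. Define

$$H(t)=\max_{t_1\le u\le t}\{\max(a_u,\sigma)+c_{k+1}(t-u)\}.$$

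This function is nondecreasing and satisfies

$$\max_{t_1\le u\le t}\{H(u)+c_{k+1}(t-u)\}=H(t).\tag{12}$$

We claim that $y_t^p$ reaches the host by time $H(t)+p(\lambda_{k+1}+4\rho_k)$. The claim holds for $p=0$.

For the induction step, $b_t^p$ needs only $b_t$ and the entries of $y^{p-1}$ before $t$. Broadcasting those entries, collecting the two response sums and forwarding $b_t^p$ takes at most $3\rho_k$ rounds. By (12), the child adds at most $\lambda_{k+1}$. Returning its output takes at most $\rho_k$. This proves the claim.

Put $D_k=P(\lambda_{k+1}+5\rho_k)$. Output $t$ is ready by time $H(t)+D_k$. If $t$ ends the window, the next states are also in place by that time.

There are at most $1+(t-u)/w_{k+1}$ window boundaries between steps $u$ and $t$, and each adds at most $D_k$. We may therefore take

$$c_k=c_{k+1}+\frac{D_k}{w_{k+1}},\qquad \lambda_k=2D_k.\tag{13}$$

The coefficient of $c_{k+1}$ in (13) is one. This is why the costs of the levels add.

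Since $\rho_{k+1}=\rho_k/(4P)$, backward induction gives $\lambda_k\le20P\rho_k$ for $1\le k\le J$. For $1\le k<J$, it also gives $D_k/w_{k+1}\le40P^2\tau$.

At the root, the choice of $J$ implies $2\rho_1\le\Delta<8P\rho_1$. Hence

$$D_0\le P(20P\rho_1+5\Delta)\le\min\{15P^2\Delta,\;60P^2\tau w_1\}.$$

Including the final broadcast, the number of rounds is at most

$$60JP^2\tau T+30P^2\Delta+\Delta.$$

Substituting $J=O(\Lambda)$, $P=O(\Lambda^2)$ and the value of $\tau$ proves the round bound.

**Traffic and local work.** For each global step, a thread sends $O(P)$ vectors along each edge of its communication tree. It makes $O(P)$ resolvent calls per sample in its set. By Lemma 5 and disjointness of the pools, each edge and each sample serves at most $P$ threads of any given depth. Both totals are therefore $O(JP^2T)=O(\Lambda^5T)$. ∎

### B.4 Proof of Theorem 3

We include short proofs of the standard rates of (2). Choose $g_i^*\in A_i(x^*)$ with average zero. Then $z_i^*=x^*-\gamma g_i^*$ is a fixed point of (2).

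**Classes (S) and (M).** Take $\gamma=1/\sqrt{\mu L}$ in (S) and $\gamma=1/L$ in (M). For points $v,v'$, put $a=v-v'$ and $b=\gamma(A_i(v)-A_i(v'))$. We have

$$\langle a,b\rangle\ge\frac1Q\max\{\|a\|^2,\|b\|^2\}\ge\frac{\|a+b\|^2}{4Q}.$$

In (S), this follows from strong convexity and cocoercivity. In (M), it follows from strong monotonicity and $\|b\|\le\|a\|$.

The map $C_i$ sends the input difference $a+b$ to $a-b$. It is therefore $\sqrt{1-1/Q}$-Lipschitz, and iteration (2) contracts by $1-1/(4Q)$ in $\|\cdot\|_{[N]}$.

Initialize $z_{i,0}=-\gamma A_i(0)$. Then $\|z_0-z^*\|_{[N]}\le(1+\gamma L)\|x^*\|$, so

$$\|x_t-x^*\|\le2Q\left(1-\frac1{4Q}\right)^t\|x^*\|.$$

In $O(\Delta)$ rounds, the nodes compute

$$\beta=\frac{3Q}\mu\left\|\frac1N\sum_iA_i(0)\right\|.$$

This value does not depend on the placement, and it lies between $3Q\|x^*\|$ and $3Q\kappa\|x^*\|$. If it is zero, output zero. Otherwise, apply Theorem 2 with $T=O(Q\log(2Q/\varepsilon))$ and accuracy $\varepsilon/(6Q\kappa)$, and output the last iterate.

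**Class (L).** Take $z_0=0$ and $\gamma=R/G$. Nonexpansiveness of (2) gives $\|x_t\|\le R+\|z^*\|_{[N]}\le3R$. Define

$$u_{i,t}=x_t-z_{i,t},\quad v_{i,t}=(I+\gamma\partial f_i)^{-1}(x_t+u_{i,t}),\quad g_{i,t}=\frac{x_t+u_{i,t}-v_{i,t}}\gamma.$$

Then $g_{i,t}\in\partial f_i(v_{i,t})$, the $u_{i,t}$ average to zero, and

$$\gamma g_{i,t}=x_t-x_{t+1}+u_{i,t+1},\qquad v_{i,t}=x_{t+1}+u_{i,t}-u_{i,t+1}.$$

For any vectors $\pi_i$ with average zero, it follows that

$$\frac\gamma N\sum_i\langle g_{i,t}-\pi_i,v_{i,t}-x^*\rangle=\langle x_t-x_{t+1},x_{t+1}-x^*\rangle+\frac1N\sum_i\langle u_{i,t}-u_{i,t+1},u_{i,t+1}-\gamma\pi_i\rangle.$$

Use $2\langle a-b,b-c\rangle\le\|a-c\|^2-\|b-c\|^2$ and sum over $t<T$. The right side is then at most $(R^2+\gamma^2\|\pi\|_{[N]}^2)/2$.

Let $\bar x=\frac1T\sum_{t=1}^Tx_t$. Choose $\zeta_i\in\partial f_i(\bar x)$ with average $\bar\zeta$, and set $\pi_i=\zeta_i-\bar\zeta$. Then $\|\pi\|_{[N]}\le G$, and convexity gives

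$$\frac1N\sum_i\langle g_{i,t}-\pi_i,v_{i,t}-x^*\rangle\ge F(\bar x)-F(x^*)+\langle\bar\zeta,x_{t+1}-\bar x\rangle.$$

The last term sums to zero. Hence $F(\bar x)-F(x^*)\le GR/T$.

Take $T=\lceil2/\varepsilon\rceil$. Apply Theorem 2 to the first $T+1$ iterates with $\beta=3R$ and accuracy $\varepsilon/6$. Averaging the simulated iterates adds at most $\varepsilon GR/2$ to the objective error. ∎

## Appendix C Comparison with results on distributed optimization

**Random partitions.** The closest complexity result is that of Lee et al. [5], who prove upper and lower bounds of order $\sqrt{\kappa/s}$ with a server. Implementing each of their server rounds on a spanning tree gives $\tilde O(\Delta+\Delta\sqrt{\kappa/s})$. Theorem 3 replaces the second factor $\Delta$ by $\Gamma\le\sqrt\Delta$ and needs no resampled data. Shamir [8] avoids resampling for regularized least squares. These results do not cover general monotone operators or reproduce a full-data trajectory.

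**Similarity and stochastic oracles.** The methods of [3, 9] assume uniform similarity between local objectives. Their bounds retain a multiplicative network factor, and worst-case lower bounds under similarity allow adversarial placement. Kluger, Attia and Koren [10] study networks with stochastic gradient oracles. Our objective is a fixed finite sum that may be solved to any accuracy.

**Techniques.** Jin, Karmarkar, Sidford and Wang [11] show that high-accuracy solves followed by a random perturbation allow samples to be reused. Random rounding for reusing randomness goes back to Saks and Zhou [12]. Generating independent samples from a random partition appears in [5].

Equation (6) applies the correction used in SVRG and DANE [13, 14] to whole trajectories. Iterating on trajectories is the idea of waveform relaxation [15], and pipelined correction sweeps appear in parallel integrators [16]. Lemma 3 uses the replace-one argument from algorithmic stability [17]. The lower bound combines distributed chains [1, 4, 5] with a direct sum as in [18].

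The new steps are the correction bound for arbitrary nonexpansive sample responses, the embedding of the sampling tree in disjoint balls, and the additive delay recursion (13).
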